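# A sharp lower bound for fixed-memory gradient methods with sufficient decrease and worst-case Goldstein steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The memory gradient method of Shi and Shen searches along a combination of the last $m$ gradients and accepts any Goldstein step. We ask how much better coefficients could gain. Suppose that a sufficient decrease inequality, with constant $\eta$, holds at least once in every $T$ iterations. For fixed $m,T,\eta$ we construct a strongly convex function with condition number $\kappa$, and a way of selecting Goldstein steps, for which every such choice of coefficients needs $\Omega(\kappa\ln(1/\varepsilon))$ iterations. This order is attained. The exponent of $\kappa$ remains $1-o(1)$ when $m/\eta=\kappa^{o(1)}$ and $T=o(\ln\kappa)$. The restriction on $T$ is sharp. With $m=T=O(\ln\kappa)$ and $\eta$ of order $T^{-2}$, coefficients computed from full knowledge of the objective need only $O(\kappa^{0.95}\ln(1/\varepsilon))$ iterations, whichever Goldstein steps are returned.

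*Keywords:* Unconstrained optimization; Memory gradient method; Goldstein line search; Lower bound; Linear convergence rate

## 1. Introduction

Line search methods for the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

generate iterates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,2,\dots, \tag{2}$$

from descent directions $d_k$ and step sizes $\alpha_k>0$. We write $g=\nabla f$, $g_k=g(x_k)$ and $f_k=f(x_k)$. The minimizer is $x^*$, and $f^*=f(x^*)$. On a strongly convex function with condition number $\kappa$, steepest descent needs of the order of $\kappa\ln(1/\varepsilon)$ iterations in the worst case to reduce $f-f^*$ by the factor $\varepsilon$.

Memory gradient methods try to do better by reusing earlier information. Shi and Shen [1] take

$$d_k\in\operatorname{span}\{g_i:\ k-m<i\le k,\ i\ge0\} \tag{3}$$

with particular coefficients, and allow any step that passes the Goldstein test. They prove global convergence and, apart from one exceptional case, linear convergence on uniformly convex functions. They relate (3) to a truncated conjugate gradient direction and suggest looking for other coefficients. Methods that store earlier *directions*, such as conjugate gradients and the method of [2], involve all past gradients and are not of the form (3).

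The known lower bounds leave much room for such coefficients. The bound for general first-order methods has order $\sqrt\kappa\ln(1/\varepsilon)$ [3,4]. The order $\kappa$ is known for steepest descent with exact line search [5]. The closest result is due to Kuruzov, Dorofeev and Gasnikov [6]. They prove a bound of order $(\kappa/m)\ln(1/\varepsilon)$, as $\varepsilon\to0$, for exact minimization over subspaces built from the last $m$ gradients and steps. Their dependence on $m$ is much better than ours, but exact minimization determines the coefficients, and all their methods follow one trajectory on their example.

Freedom in the coefficients can matter even for $m=1$. The nonmonotone silver step sizes of Altschuler and Parrilo [7] give the order $\kappa^{0.786\ldots}$. This is optimal for predetermined steps [8] and can be improved by adaptive ones [9]. So a short memory does not by itself prevent acceleration. Can some choice of coefficients in (3) improve the order $\kappa$ under the Goldstein line search?

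We show that it cannot, if $m$ is fixed and sufficient decrease occurs at bounded intervals. This covers all coefficients having the two properties on which the analysis of [1] rests. The coefficients may depend on the whole history and on $f$ itself. As in [1], a guarantee is required to hold for every acceptable step, and our example selects the steps. We also show that the order $\kappa$ can be improved once the memory and the intervals have length $O(\ln\kappa)$, if the coefficients may use full knowledge of $f$.

Section 2 defines the class of algorithms. The objective function is constructed in Section 3, and the lower bound is proved in Section 4. Section 5 treats logarithmic memory.

## 2. The class of algorithms

Throughout, $0<\mu_1<\mu_2<1$ are fixed, and $\|\cdot\|$ is the Euclidean norm (the Frobenius norm for matrices).

**Goldstein line search.** A step $\alpha_k>0$ is acceptable if

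$$\mu_2\alpha_kg_k^Td_k\le f(x_k+\alpha_kd_k)-f_k\le\mu_1\alpha_kg_k^Td_k. \tag{4}$$

**Algorithm M.**

*Step 0.* Take an integer $m\ge1$ and a point $x_0$. Put $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise choose any $d_k$ satisfying (3) and $g_k^Td_k<0$.

*Step 2.* Receive an acceptable step $\alpha_k$ and define $x_{k+1}$ by (2).

*Step 3.* Increase $k$ by one and return to Step 1.

We use the following assumption.

**(H)** $f$ is $\sigma$-strongly convex, $g$ is $L$-Lipschitz, and $\kappa=L/\sigma\ge2$.

The constants need not be the best ones. It is standard [4, Section 2.1] that (H) implies

$$f(y)\ge f(x)+g(x)^T(y-x)+\frac1{2L}\|g(y)-g(x)\|^2, \tag{5}$$

$$2\sigma(f(x)-f^*)\le\|g(x)\|^2\le2L(f(x)-f^*). \tag{6}$$

Let $0<\eta\le1$ and let $T\ge1$ be an integer. Call iteration $k$ *productive* if $f_k-f_{k+1}\ge\eta\|g_k\|^2/L$. Our sufficient decrease condition is the following.

**SD$(\eta,T)$.** Among any $T$ consecutive iterations, at least one is productive.

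By (6), this condition gives

$$f_k-f^*\le(1-2\eta/\kappa)^{\lfloor k/T\rfloor}(f_0-f^*). \tag{7}$$

**Lemma 2.1.** *Under (H), every acceptable step satisfies*

$$f_k-f_{k+1}\ge\frac{\mu_1(1-\mu_2)}{L}\frac{(g_k^Td_k)^2}{\|d_k\|^2},\qquad \|g_{k+1}-g_k\|^2\le\frac{2L}{\mu_1}(f_k-f_{k+1}).$$

**Proof.** The first estimate is in [1]. The Lipschitz condition and the left inequality in (4) give $\alpha_k\ge(1-\mu_2)|g_k^Td_k|/(L\|d_k\|^2)$, and we insert this in the right inequality. For the second, (5) gives $\|g_{k+1}-g_k\|^2\le2L\alpha_k|g_k^Td_k|$, and we use (4) again. □

In particular, an angle condition $-g_k^Td_k\ge c\|g_k\|\|d_k\|$ implies SD$(\eta,1)$ with $\eta=\mu_1(1-\mu_2)c^2$. A restart along $-g_k$ every $T$ iterations implies SD$(\mu_1(1-\mu_2),T)$, whatever the other directions are. The convergence proofs in [1] use only the properties

$$g_k^Td_k\le-(1-\rho)\|g_k\|^2,\qquad \|d_k\|\le\max_{k-m<i\le k}\|g_i\|, \tag{8}$$

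where $0<\rho<1$; see [1, Lemmas 2.1 and 2.2].

**Lemma 2.2.** *Under (H), condition (8) implies SD$(\eta,m)$ with $\eta=\mu_1(1-\mu_2)(1-\rho)^2/(8m^2)$.*

**Proof.** Suppose that iterations $k-m+1,\dots,k-1$ are unproductive. By Lemma 2.1, each satisfies $\|g_{i+1}\|\ge(1-\frac1{2m})\|g_i\|$. Hence $\|d_k\|\le2\|g_k\|$, and the first estimate of Lemma 2.1 makes iteration $k$ productive. □

Thus (7) applies to the method of [1], including the exceptional case of [1, Theorem 5.1].

## 3. Construction of the objective function

Given $m,T,\eta$, set

$$\tau=\min\{\mu_2-\mu_1,\ \mu_1(1-\mu_2)\},\quad \Lambda=\frac{128}{\tau^2},\quad \theta=\sqrt{\eta/6},\quad q=m+T,$$

$$K=\lceil2q^3(21\Lambda)^T\rceil,\quad \nu=\frac{4\Lambda q^2K}{\theta^2},\quad \delta=\frac{\theta}{\Lambda^{T}},\quad a=\frac{c_0\delta}{\sqrt q\,\nu^2},\quad P=\frac{2q^2}{a},\quad \beta=\frac{\tau\theta^2}{8q^2}.$$

The absolute constant $c_0\in(0,1]$ is fixed in Lemma 3.1. None of these numbers depends on $\kappa$. Put $Q_0=13824\,TP^2/(\tau\beta)$, assume $\kappa\ge Q_0$, and let

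$$\lambda=\frac{12}{\kappa},\qquad \omega=\frac{288\lambda P^2}{\tau}=\frac{\beta}{4T}\cdot\frac{Q_0}{\kappa}\le\frac{\beta}{4T}. \tag{9}$$

In particular $\lambda P^2\le1$, $\lambda\le q^{-2}$ and $\lambda\le\omega\le1$.

The variable is $x=(t,Y)\in\mathbb R\times\mathbb R^{q\times K}$. As in the classical lower bound [4], we use a tridiagonal matrix. Let $B$ be the symmetric $q\times q$ matrix with

$$y^TBy=\sum_{i<q}(y_i-y_{i+1})^2+y_q^2 .$$

Let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$, and let $\mathbf 1$ be the vector of ones. Then $B\mathbf 1=e_q$. Define the norms

$$r=r(Y)=(\operatorname{tr}Y^TBY)^{1/2},\qquad |x|=(\lambda t^2+r(Y)^2)^{1/2}.$$

Telescoping gives $y_i^2\le q\,y^TBy$, and clearly $y^TBy\le4\|y\|^2$. Therefore, for all $\xi\in\mathbb R^K$,

$$|e_i^TY\xi|\le\sqrt q\,r(Y)\|\xi\|,\qquad \|Y\|\le q\,r(Y),\qquad \lambda\|x\|^2\le|x|^2\le4\|x\|^2. \tag{10}$$

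Fix a smooth $\chi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{j\in\mathbb Z}\chi(\phi-j)=1$. Fix a smooth $\zeta$ that equals $1$ on $[-2,2]$ and $0$ outside $[-3,3]$. For $j\in\mathbb Z$, let $u_j$ be the standard basis vector of $\mathbb R^K$ with index $j$ modulo $K$. Put

$$\gamma(\phi)=\sum_{j\in\mathbb Z}\chi(\phi-j)u_j,\qquad \phi(Y)=\nu\ln r(Y),\qquad v=e_1^TY\gamma(\phi(Y)).$$

The objective function is

$$f(x)=\tfrac12|x|^2+E(x),\qquad E(x)=\zeta\Big(\frac{\delta\lambda t}{r}\Big)\Big(\lambda atv+\tfrac12\lambda a^2v^2\Big), \tag{11}$$

with $E=0$ when $Y=0$.

**Remark.** This function has a long valley along the $t$-axis. To move along it quickly, a method needs a combination of stored gradients whose $Y$-parts nearly cancel. By (12) below, each gradient carries a small term in one or two columns, and the radius $r$ determines which columns. The line search will choose the radius so that this term cannot be cancelled while the gradient is in memory.

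**Lemma 3.1.** *If $c_0$ is small enough, then $f$ satisfies (H) with $L=6$, $\sigma=\lambda/2$, $x^*=0$ and $f^*=0$. Moreover $|E|\le r^2/4$. Away from the origin, $f$ is smooth and $\frac12|d|^2\le d^T\nabla^2f\,d\le\frac32|d|^2$.*

*If $r\ge\delta\lambda t>0$, then $g(x)=(p,V)$, where $p=\lambda(t+av)$ and*

$$V=bBY+ap\,e_1\gamma(\phi(Y))^T \tag{12}$$

*for some scalar $b=b(x)$. At such points,*

$$\|g(x)\|\ge\max\{r/(2q),\ \lambda t/2\}. \tag{13}$$

**Proof.** Put $\hat t=\delta\lambda t$. The function $E$ vanishes near every point with $|\hat t|>3r$, so suppose that $r>0$ and $|\hat t|\le3r$. Differentiate along a direction $d$ with $|d|=1$. We have $|\hat t'|\le1$, $|r'|\le1$ and $|r''|\le1/r$. The curve $\gamma$ and its first two derivatives are bounded by absolute constants. By (10), for $j=0,1,2$ and with absolute implied constants,

$$\hat t^{(j)}=O(r^{1-j}),\qquad (\zeta(\hat t/r))^{(j)}=O(r^{-j}),\qquad v^{(j)}=O(\sqrt q\,\nu^jr^{1-j}).$$

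The product rule gives

$$E^{(j)}=O\big((a\sqrt q/\delta+a^2q)\nu^2r^{2-j}\big)=O(c_0r^{2-j}).$$

Choose $c_0$ so that $|E^{(j)}|\le r^{2-j}/4$. Then $f$ is continuously differentiable at the origin too, with $g(0)=0$. The Hessian bounds follow, and (10) gives (H).

If $r\ge\delta\lambda t>0$, then $f=\frac12r^2+\frac12\lambda(t+av)^2$ near $x$. Since $\nabla r=BY/r$, we obtain (12). The bound on $E'$ gives $\operatorname{tr}V^TY\ge\frac34r^2$, so $\|g\|\ge r/(2q)$ by (10). Finally,

$$\lambda t\le|p|+\lambda r\le(1+2q\lambda)\|g\|\le2\|g\|.\qquad\square$$

Rescaling a direction does not change the acceptable points. In this section and the next we therefore normalize $|d|=1$.

**Lemma 3.2.** *Let $\ell=-g(x)^Td>0$. There is a closed interval $J\subset(0,4\ell]$ of length $\tau\ell$ consisting of acceptable steps, each of which decreases $f$ by at least $\tau\ell^2$. No step decreases $f$ by more than $\ell^2$.*

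**Proof.** Consider

$$\frac{f(x)-f(x+\alpha d)}{\alpha\ell}=-\frac1\ell\int_0^1g(x+s\alpha d)^Td\,ds .$$

As a function of $\alpha$, this starts at $1$ and has slope between $-3/(4\ell)$ and $-1/(4\ell)$. So it lies in $[\mu_1,\mu_2]$ on an interval of length at least $(\mu_2-\mu_1)\ell$ contained in $[(1-\mu_2)\ell,4\ell]$. There the decrease is at least $\mu_1\alpha\ell\ge\tau\ell^2$. For every $\alpha$, the decrease is at most $\alpha\ell-\alpha^2/4\le\ell^2$. □

**Lemma 3.3.** *In Lemma 3.2, let $r=r(Y)>0$ and $d=(d^0,D)$ with $r(D)\ge\frac12$. There is a closed interval $I$ of length $|I|>0$, every point of which equals $\nu\ln r^+$ with $r^+=r(Y+\alpha D)$ for some $\alpha\in J$, such that:*

*(i) all these radii satisfy $r^+\ge2r/\Lambda$ and $r^+\ge\tau\ell/8$;*

*(ii) if $\ell\ge\theta r/(2q)$, then $|I|\ge K$;*

*(iii) if $|I|<K$, then $\operatorname{dist}(\phi(Y),I)\le2\Lambda|I|$.*

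**Proof.** The quadratic $F(\alpha)=r(Y+\alpha D)^2$ has leading coefficient at least $\frac14$. Let $M$ and $(1-\vartheta)M$ be its maximum and minimum on $J$. Comparing the endpoints of $J$ with its midpoint gives

$$\vartheta M\ge\tau^2\ell^2/16. \tag{14}$$

Interpolate $F-M$ at these three points. The absolute values of the Lagrange polynomials at $0$ sum to at most $(32+64+32)/\tau^2=\Lambda$. Hence

$$|r^2-M|\le\Lambda\vartheta M. \tag{15}$$

Take $I=\frac\nu2[\ln M-\vartheta,\ \ln M]$. All its points are attained, because $1-\vartheta\le e^{-\vartheta}$. They satisfy $(r^+)^2\ge M/4$. Now (14), (15) and $\Lambda\ge128$ give (i).

In case (ii), $\sqrt M\le r+4\ell\le4q\ell/\theta$. So (14) gives $\vartheta\ge\theta^2/(2\Lambda q^2)=2K/\nu$.

In case (iii), $\vartheta<2K/\nu\le1/(2\Lambda)$. So (15) gives $|\ln(r^2/M)|\le2\Lambda\vartheta$. □

## 4. Lower bound on the linear convergence rate

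For a nonzero subspace $S\subset\mathbb R^K$ with orthogonal projector $\Pi_S$, define

$$w_S(\phi)=\sum_{j\in\mathbb Z:\ |j-\phi|<1}\|\Pi_Su_j\|^2 .$$

This function has period $K$, and its integral over a period is $2\dim S$. Let $w_S^*(\phi)$ be the supremum of its means over closed intervals containing $\phi$. Since $w_S$ is lower semicontinuous, $w_S\le w_S^*$ everywhere.

We use the Hardy–Littlewood inequality on the line [10, Chapter I, Section 4]. For integrable $w\ge0$ and $A>0$, the intervals on which the mean of $w$ exceeds $A$ cover a set of measure at most $(2/A)\int w$.

**Lemma 4.1.** *Let $I$ be a closed interval of positive length.*

*(i) If $|I|\ge K$, then some $\phi^+\in I$ has $w_S^*(\phi^+)\le28\dim S/K$.*

*(ii) If $\operatorname{dist}(\phi,I)\le2\Lambda|I|$, then some $\phi^+\in I$ has $w_S^*(\phi^+)\le21\Lambda\,w_S^*(\phi)$.*

**Proof.** Let $A$ be the supremum of the means of $w_S$ over intervals containing $I$. An interval that meets $I$ and has length at least $|I|$ has mean at most $2A$. A shorter interval that meets $I$ lies in the concentric interval of length $3|I|$, over which $w_S$ has integral at most $3A|I|$. So the shorter intervals with mean above $7A$ cover measure at most $\frac67|I|$. Hence $w_S^*(\phi^+)\le7A$ for some $\phi^+\in I$.

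In case (i), periodicity gives $A\le4\dim S/K$. In case (ii), extending each interval to contain $\phi$ gives $A\le(1+2\Lambda)w_S^*(\phi)$. □

Write $x_k=(t_k,Y_k)$, $g_k=(p_k,V_k)$, $r_k=r(Y_k)$, $\phi_k=\phi(Y_k)$ and $\ell_k=-g_k^Td_k$. Start from $t_0=1$, with all entries of $Y_0$ equal to $\lambda/\sqrt K$. Then $r_0=\lambda$ and $\|x_0\|^2\le2$.

Call iteration $k$ *long* if $\ell_k\ge\theta\|g_k\|$. This can be decided before the step is chosen. By Lemma 3.2, every productive iteration is long.

Call $j$ a *renewal* if $j=0$ or iteration $j-1$ is long. Let $j(k)$ be the last renewal not exceeding $k$, and put $s_k=k-j(k)$. As long as SD$(\eta,T)$ has not been violated, $s_k<T$.

Let $S_0$ be the row space of $Y_0$. For $j\ge1$, let $S_j$ be spanned by the rows of all $Y_i$ and $V_i$ with $\max\{0,j-2q\}\le i<j$. Thus $\dim S_j\le4q^2$.

**Step rule.** Given $d_k$, take $I$ from Lemma 3.3 and put $S=S_{j(k+1)}$, which does not depend on $\alpha_k$. Select $\phi^+\in I$ by Lemma 4.1(i) if $|I|\ge K$, and by Lemma 4.1(ii) with $\phi=\phi_k$ otherwise. Return a step in $J$ for which $\phi_{k+1}=\phi^+$. If $s_k$ ever reaches $T$, return arbitrary acceptable steps from then on.

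We shall show that, before $s_k$ reaches $T$, the rule is well defined and maintains

$$t_k>0,\qquad r_k\ge\theta\Lambda^{-s_k-1}\lambda t_k, \tag{16}$$

$$w^*_{S_{j(k)}}(\phi_k)\le(21\Lambda)^{s_k+1}q^2/K, \tag{17}$$

$$z_k:=\frac{f_k}{\lambda t_k^2}-\frac12\le\omega\Big(\frac T\beta+s_k\Big). \tag{18}$$

The next lemma is where the bounded memory is used.

**Lemma 4.2.** *Suppose that $s_i<T$, and that (16) and (17) hold, at all indices $i\le k$. Then every vector $(d^0,D)$ in the subspace (3) satisfies $|d^0|\le P\,r(D)$.*

**Proof.** Put $k'=\max\{0,k-m+1\}$ and $j=j(k')$, so that $k-j\le q-2$. Let $R$ be spanned by the rows of $Y_j$ and of the $V_i$ with $j-m<i<j$, $i\ge0$.

We have $R\subset S_{j(i)}$ for $k'\le i\le k$. If $j(i)>j$ or $j(i)=0$, this follows from the definition of $S_{j(i)}$. If $j(i)=j\ge1$, we also use that $Y_j-Y_{j-1}$ is a combination of $V_{j-m},\dots,V_{j-1}$.

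Let $U$ be the set of basis vectors that occur in $\gamma(\phi_i)$ for some $k'\le i\le k$. It has at most $2m$ elements, and (17) gives

$$\sum_{u\in U}\|\Pi_Ru\|^2\le m(21\Lambda)^Tq^2/K\le\tfrac12 .$$

The Gram matrix of the vectors $u-\Pi_Ru$, $u\in U$, therefore has all eigenvalues at least $\frac12$. So their span contains a vector $\xi\perp R$ with $u^T\xi=1$ for all $u\in U$ and $\|\xi\|^2\le4m$. The entries of $\gamma$ sum to one, and hence

$$\gamma(\phi_i)^T\xi=1\qquad(k'\le i\le k).$$

We have $Y_j\xi=0$, and $V_i\xi=0$ for $j-m<i<j$. By (16), formula (12) holds at all iterates so far. Since $B$ is tridiagonal, induction on $l$ using (3) and (12) shows that, for $0\le l\le k-j$,

$$Y_{j+l}\xi\in\operatorname{span}\{e_1,\dots,e_l\},\qquad V_{j+l}\xi\in\operatorname{span}\{e_1,\dots,e_{l+1}\}.$$

Consequently $\mathbf 1^TBY_i\xi=e_q^TY_i\xi=0$ for $k'\le i\le k$, and (12) gives $\mathbf 1^TV_i\xi=ap_i$. By linearity and (10),

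$$a|d^0|=|\mathbf 1^TD\xi|\le2\sqrt m\,q^{3/2}r(D)\le2q^2r(D).\qquad\square$$

**Theorem 4.1.** *There is a constant $C=C(\mu_1,\mu_2)$ with the following property. Let $m,T\ge1$, $0<\eta\le1$ and*

$$\kappa\ge Q:=C^Tm^{27}\eta^{-6}.$$

*Then there are a function satisfying (H) with this $\kappa$ in dimension $n\le Q$, a point $x_0\ne x^*$, and a rule for selecting Goldstein steps, such that every run of Algorithm M from $x_0$ with these steps satisfies*

$$f_k-f^*\ge\tfrac12e^{-Qk/\kappa}(f_0-f^*) \tag{19}$$

*for every $k$ for which iterations $0,\dots,k-1$ satisfy SD$(\eta,T)$.*

**Proof.** Use the function (11), and the starting point and step rule above. The number $P$ is at most $q^{25/2}\theta^{-5}$ times the $T$th power of a constant depending only on $\tau$. Also $q\le2^Tm$. So, for a suitable $C$, both $Q_0$ and $n=1+qK$ are at most $Q$.

At $k=0$ we have $r_0=\lambda t_0$, $w_{S_0}\le2/K$ and $z_0\le\lambda\le\omega$. Thus (16)–(18) hold. Assume that they hold, with $s_i<T$, at all indices $i\le k$.

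Write $d_k=(d^0,D)$. Lemma 4.2 gives $|d^0|\le P$ and $1=|d_k|^2\le(1+\lambda P^2)r(D)^2$. So $r(D)\ge\frac12$, and the step rule is well defined. By (13) and Lemma 3.3(ii), a long iteration has $|I|\ge K$. Since $112\le21\Lambda$, Lemma 4.1 gives (17) at $k+1$.

By (9) and (18), $z_k\le\frac12$, that is, $f_k\le\lambda t_k^2$. Put

$$\psi_k=\frac{\ell_k}{\sqrt\lambda\,t_k},\qquad h_k=4P\sqrt\lambda\,\psi_k .$$

Lemma 3.2 gives $\tau\psi_k^2\le1$ and $\alpha_k\le4\ell_k$. Hence $h_k^2\le\omega/18$, and

$$\Big|\frac{t_{k+1}}{t_k}-1\Big|\le h_k\le\frac12,\qquad 6h_k\le\frac\tau2\psi_k^2+\omega. \tag{20}$$

The last estimate is the arithmetic–geometric mean inequality.

By Lemma 3.3(i) and (20), $r_{k+1}/t_{k+1}\ge r_k/(\Lambda t_k)$. If the iteration is long, then (13) also gives

$$r_{k+1}\ge\tau\theta\lambda t_k/16\ge\theta\lambda t_{k+1}/\Lambda .$$

This proves (16) at $k+1$.

Since $(1-h)^{-2}\le1+6h$ on $[0,\frac12]$, we have $z_{k+1}+\frac12\le(z_k+\frac12-\tau\psi_k^2)(1+6h_k)$. The first factor lies in $[0,1]$, so (20) yields

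$$z_{k+1}\le z_k-\frac\tau2\psi_k^2+\omega. \tag{21}$$

This proves (18) at $k+1$ unless the iteration is long. In that case we use $0\le\lambda t_k^2z_k\le r_k^2$ and (13) to get $\frac\tau2\psi_k^2\ge\beta z_k$. Then

$$z_{k+1}\le(1-\beta)\,\omega\,(T/\beta+T-1)+\omega\le\omega T/\beta ,$$

which completes the induction.

Summing (21) gives $\frac\tau2\sum_{i<k}\psi_i^2\le(k+1)\omega$. By (20), $6\sum_{i<k}h_i\le3k\omega$ for $k\ge1$. Since $1-h\ge e^{-2h}$ on $[0,\frac12]$, we obtain $t_k\ge e^{-k\omega}$. Therefore

$$f_k\ge\tfrac12\lambda e^{-2k\omega}\ge\tfrac12\lambda e^{-Qk/\kappa}. \tag{22}$$

As $f_0\le\lambda$ and $f^*=0$, this proves (19). □

**Corollary 4.1.** *Fix $m$ and $\rho$. Consider any rule for the directions (3) that ensures (8), such as Algorithm A of [1]. For large $\kappa$ and $0<\varepsilon\le\frac14$, the number of iterations it needs to reach $f_k-f^*\le\varepsilon(f_0-f^*)$ is $\Theta(\kappa\ln(1/\varepsilon))$. Here the worst case is taken over functions satisfying (H), starting points and Goldstein steps.*

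**Proof.** Combine Lemma 2.2, (7) and (19). □

**Corollary 4.2.** *Let $N\ge1$, and let $Q$ be as in Theorem 4.1. There are a convex function with $L$-Lipschitz gradient, a point $x_0\ne x^*$ and a selection of Goldstein steps such that every run of Algorithm M satisfying SD$(\eta,T)$ has*

$$f_N-f^*\ge\frac{L\|x_0-x^*\|^2}{2eQN}.$$

**Proof.** Take $\kappa=QN$ in (22), and use $\lambda/2=L/\kappa$ and $\|x_0\|^2\le2$. □

**Remark (smoothness).** Assumption (H3) of [1] asks for two continuous derivatives, whereas (11) is smooth only away from $x^*$. Multiply $E$ by $1-\zeta(|x|/r_*)$, where $r_*>0$. Where this factor varies we have $r\le|x|\le3r_*$, so the derivative bounds in Lemma 3.1 persist for a small enough absolute $c_0$. The new function is infinitely differentiable and equals (11) for $|x|>3r_*$. Since $|x_k|\ge\sqrt\lambda\,e^{-k\omega}$, it satisfies (19) for any prescribed number of iterations when $r_*$ is small.

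**Remark (Wolfe line search).** Condition (4) entered Theorem 4.1 only through Lemma 3.2. The steps with $\mu_1\le-g(x+\alpha d)^Td/\ell\le\mu_2$ satisfy the strong Wolfe conditions. They fill an interval of length at least $\frac23(\mu_2-\mu_1)\ell$ inside $[\frac23(1-\mu_2)\ell,2\ell]$. So Lemma 3.2 holds with $2\tau/3$ in place of $\tau$, and Theorem 4.1 also holds for the strong Wolfe line search.

## 5. Acceleration with logarithmic memory

If $m/\eta=\kappa^{o(1)}$ and $T=o(\ln\kappa)$, then $Q=\kappa^{o(1)}$, so no power of $\kappa$ can be saved. We now show that this fails for $T=O(\ln\kappa)$. The directions below use full knowledge of $f$, as Theorem 4.1 permits. They mark the limit of that theorem and are not proposed as a practical method.

In this section $f$ is any function satisfying (H), scaled so that $L=1$. The notation is independent of Sections 3 and 4. Implied constants depend only on $\mu_1,\mu_2$.

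A *sweep* along a unit vector $u$ consists of $N$ iterations, each along whichever of $\pm u$ is a descent direction. It stops early if $g^Tu=0$. Put $\delta=10^{-5}\kappa^{-4}$.

**Lemma 5.1.** *For some $N=O(\ln\kappa)$, every sweep multiplies $|g^Tu|$ by at most $\delta/(3\kappa^2)$, whichever acceptable steps are returned.*

**Proof.** Let $\varphi$ be the restriction of $f$ to the line, and let $A$ be the initial value of $|\varphi'|$. By (6) applied to $\varphi$, we have $\varphi-\min\varphi\le\kappa A^2/2$ and $|\varphi'|\le\sqrt\kappa A$ throughout the sweep.

By convexity and (4), a step that reaches or passes the minimizer multiplies $\varphi-\min\varphi$ by at most $1-\mu_1$. Likewise, a step that stays on the same side multiplies $|\varphi'|$ by at most $\mu_2$. Since $\varphi$ decreases, $|\varphi'|$ decreases along successive visits to either side.

Among $3i$ steps, there are $i$ of the first kind or $i$ of the second kind on one side. In both cases (6) gives, at the end,

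$$(\varphi')^2\le\kappa^2A^2\max\{1-\mu_1,\mu_2^2\}^i .\qquad\square$$

Two sweeps can imitate any gradient step that does not pass the minimizer on its line.

**Lemma 5.2.** *Let $0<f(x)-f^*\le1$ and $z=x-hg(x)$, where $h>0$ and*

$$g(z)^Tg(x)\ge0. \tag{23}$$

*Every two-dimensional subspace containing $g(x)$ contains unit vectors $u_1,u_2$, with $g(x)^Tu_1\ne0$, such that a sweep from $x$ along $u_1$ followed by a sweep along $u_2$ ends within $\delta$ of $z$.*

**Proof.** If equality holds in (23), put $y=z$ and $u_1=u_2=g(x)/\|g(x)\|$. Otherwise take $u_2$ in the subspace and orthogonal to $g(z)$. It is not parallel to $g(x)$. The function

$$s\mapsto g(z+su_2)^T(z+su_2-x)$$

is negative at $0$ and is at least $f(z+su_2)-f(x)$, which tends to infinity. So it has a zero $s$. Put $y=z+su_2\ne x$ and $u_1=(y-x)/\|y-x\|$.

In both cases, $y$ minimizes $f$ on $x+\mathbb Ru_1$, and $z$ minimizes $f$ on $y+\mathbb Ru_2$. All gradients at iterates have norm at most $\sqrt2$. So each sweep ends with slope at most $A=\delta/(2\kappa^2)$ in absolute value.

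By strong convexity, the first sweep ends at a point $y'$ with $\|y'-y\|\le\kappa A$. The point $z+y'-y$ lies on the line of the second sweep, and the slope there is at most $\kappa A$ in absolute value. So the second sweep ends within $\kappa(\kappa+1)A$ of that point. The total error is at most $\kappa(\kappa+2)A\le\delta$. □

We call such a pair of sweeps a *move* of size $h$ with *target* $z$. For $h=1$, adding (5) for the pairs $(x,z)$ and $(z,x)$ gives

$$g(z)^Tg(x)\ge\|g(z)\|^2, \tag{24}$$

so (23) always holds in that case.

Let $W_j=(1+\sqrt2)^j$, and define the schedules

$$H_0=(1),\qquad H_{j+1}=\big(H_j,\ (\sqrt2-1)W_j,\ H_j\big).$$

The schedule $H_j$ has $2^{j+1}-1$ entries, all at least $\frac25$, with sum $W_j$. It is a variant of the silver schedule [7]. The next proof adapts the known gluing argument [7,11,12] to keep track of errors and intermediate gradients.

**Lemma 5.3.** *Let $z_0=x$ and $z_{i+1}=z_i-h_ig(z_i)+\Delta_i$, where $(h_i)=H_j$ and $\|\Delta_i\|\le\delta'$. Let $z$ be the last point. If all these points and $w$ lie within $\Gamma$ of $x^*$, then*

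$$2W_j(f(z)-f(w))+\|z-w\|^2+W_j^2\|g(z)\|^2+\sum_ih_i\|g(z_i)-g(w)\|^2\le\|x-w\|^2+10^{j+1}\Gamma\delta'. \tag{25}$$

*If instead $z$ is obtained from $x$ by $M$ exact steps of size $1$, then for every $w$,*

$$\|g(z)\|^2\le\|g(w)\|^2+\|x-w\|^2/M^2. \tag{26}$$

**Proof.** By (5), for all $y,w$ and $h>0$,

$$\|y-hg(y)-w\|^2+2h(f(y)-f(w))+h\|g(y)-g(w)\|^2\le\|y-w\|^2+h^2\|g(y)\|^2. \tag{27}$$

First let $\delta'=0$. For $j=0$, combine (27) with $2(f(x)-f(z))\ge\|g(x)\|^2+\|g(z)\|^2$, which also follows from (5).

To pass from $j$ to $j+1$, put $W=W_j$ and $h=(\sqrt2-1)W$. Let $y$ be the end of the first copy of $H_j$. Inequality (25) for the second copy, together with (27), gives

$$2W(f(z)-f(w))+2h(f(y)-f(w))+\|z-w\|^2+W^2\|g(z)\|^2+\Sigma\le\|y-w\|^2+h^2\|g(y)\|^2. \tag{28}$$

Here $\Sigma\ge0$ is the part of the sum in (25) that comes from the middle step and the second copy. Adding (28) for $w=y$ and $w=z$ gives

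$$2W^2\|g(z)\|^2-2h^2\|g(y)\|^2\le2(W-h)(f(y)-f(z)). \tag{29}$$

Now add (25) for the first copy, (28), and $1+\sqrt2$ times (29). The terms in $f(y)$ and $\|g(y)\|^2$ cancel, because $(1+\sqrt2)(W-h)=W+h$ and $(3+2\sqrt2)h^2=W^2$. What remains is (25) for $j+1$.

With errors, the case $j=0$ acquires an additional term of at most $8\Gamma\delta'$. The middle step adds at most $4\Gamma\delta'$ to (28). The combination above uses (28) with total weight $3+2\sqrt2<6$. So the error bound grows by a factor of at most $10$ per level.

For (26), sum (25) with $j=0$ over the $M$ steps. By (24) and convexity, the gradient norms do not increase, and each step lowers $f$ by at least $\|g(z)\|^2$. Hence

$$2M(f(z)-f(w))+\|z-w\|^2+M^2\|g(z)\|^2\le\|x-w\|^2 .$$

By convexity, the first two terms sum to at least $-M^2\|g(w)\|^2$. □

**Theorem 5.1.** *For every $\kappa\ge2$ there is an integer $T=O(\ln\kappa)$ with the following property. For every $f$ satisfying (H) and every $x_0$, there is a rule for the directions in Algorithm M, depending on $f$ and using memory $m=T$, such that, whichever Goldstein steps are returned:*

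*(i) SD$(\eta,T)$ holds with $\eta=\mu_1(1-\mu_2)/(32T^2)$;*

*(ii) for $0<\varepsilon\le\frac12$, the inequality $f_k-f^*\le\varepsilon(f_0-f^*)$ is reached within $O(\kappa^{0.95}\ln(1/\varepsilon))$ iterations.*

**Proof.** Put $m=T=4N$. Divide the run into phases, each of which ends as soon as $f-f^*$ has been halved. Replacing $f(x)$ by $c^{-2}f(cx)$, we may assume that $f-f^*=1$ at the start of a given phase. Until the phase ends,

$$1/\kappa\le\|g_k\|^2\le2,\qquad \|x_k-x^*\|\le\sqrt{2\kappa}. \tag{30}$$

A phase opens with a sweep along the current gradient. It continues with moves of size at least $\frac25$, specified below.

*Memory.* By Lemma 5.1 and (30), the gradients at the two ends of the opening sweep are not parallel, unless the phase has ended. The same holds for the first sweep of each move. So at the start of a move, one of the previous $2N$ gradients spans a plane with the current one. Use this plane in Lemma 5.2. A move takes at most $2N$ iterations, so (3) holds.

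*Sufficient decrease.* The first iteration of a phase is productive, by Lemma 2.1. Consider a completed move from $x$ with target $z$. By (23),

$$f(z)\le f\big(x-\tfrac25g(x)\big)\le f(x)-0.32\|g(x)\|^2 .$$

The error $\delta$ costs at most $\sqrt2\,\delta$, so the move lowers $f$ by at least $\frac14\|g(x)\|^2$. If all its iterations were unproductive, Lemma 2.1 would give $\|g_{i+1}\|\le(1+\frac1{4T})\|g_i\|$ throughout. The total decrease would then be at most $8N\eta\|g(x)\|^2<\frac14\|g(x)\|^2$.

So each completed move contains a productive iteration. An interrupted move is followed at once by a new phase. This proves (i).

*Choice of the moves.* Take the largest $j$ with $W:=W_j\le\kappa^{0.2374}$. The moves are grouped into rounds. Let a round start at $x$, and put $G=\|g(x)\|$.

*Case 1.* Some $w$ satisfies $\|w-x\|\le2WG$ and $\|g(w)\|^2\le(1-\frac1{100W^2})G^2$.

Make $M=\lceil40W^2\rceil$ moves of size $1$. By (26), exact steps would give a squared gradient norm of at most $(1-\frac3{400W^2})G^2$. The map $x\mapsto x-g(x)$ is nonexpansive, so the actual endpoint differs from the exact one by at most $M\delta$. This adds at most $3M\delta\le G^2/(400W^2)$. Thus the round multiplies $G^2$ by at most $1-1/(200W^2)$.

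*Case 2.* There is no such $w$.

Make moves with the sizes $H_j$. We must check (23). For any error sequence $\Delta$ with $\|\Delta_i\|\le\delta$, define $z_i$ and $z$ as in Lemma 5.3. Let $X(\Delta)$ be the maximum of $\|g(z_i)-g(x)\|$ over all points but the last.

Suppose that $\Delta=0$ or $X(\Delta)\le G/2$. We claim that $\|z-x\|\le2WG$ and that (25) holds at $w=x$ with error at most $G^2/(100\kappa)$. If $\Delta=0$, there is no error, and (25) with convexity gives $\|z-x\|^2\le2WG\|z-x\|$. If $X(\Delta)\le G/2$, all the points lie within $\frac32WG+2^{j+1}\delta\le2WG$ of $x$. We may then take $\Gamma=5\kappa$, and the claim follows from $10^j\le W^3\le\kappa$ and (30).

Strong convexity gives

$$2W(f(z)-f(x))+\|z-x\|^2\ge-\frac{W^2G^2}{1+W/\kappa}.$$

Hence

$$W^2\|g(z)\|^2+\sum_ih_i\|g(z_i)-g(x)\|^2\le\frac{W^2G^2}{1+W/\kappa}+\frac{G^2}{100\kappa}. \tag{31}$$

Since we are in Case 2, the first term exceeds $W^2G^2-G^2/100$. So the sum is at most $G^2/50$, and $X(\Delta)\le G/4$.

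We have shown that $X(0)\le G/4$ and that $X$ takes no value in $(G/4,G/2]$. The function $X$ is continuous, and the set of error sequences is connected. Therefore $X\le G/4$ for every error sequence, and (31) always holds.

The target of a move is the next point of the sequence whose remaining errors are zero. So for every move but the last, the gradients at its start and at its target lie within $G/4$ of $g(x)$, which gives (23). The last move has size $1$. By (31), the round multiplies $G^2$ by at most $1-W/(4\kappa)$.

*Counting.* In Case 1, $\ln G^2$ falls by $\Omega(W^{-4})$ per move. In Case 2 there are at most $2^{j+1}\le2W^{0.787}$ moves, so it falls by $\Omega(W^{0.213}/\kappa)$ per move. Both rates are $\Omega(\kappa^{-0.9496})$.

By (30), $\ln G^2$ can fall by at most $\ln(2\kappa)$ before the last round of the phase, and that round has $O(W^2)$ moves. So a phase takes $O(\kappa^{0.9496}\ln^2\kappa)=O(\kappa^{0.95})$ iterations. This proves (ii). □

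In Theorem 5.1 we have $m/\eta=O(\ln^3\kappa)$. Hence the factor $C^T$ in Theorem 4.1 cannot be replaced by $e^{o(T)}$.

## 6. Conclusions

For fixed memory and worst-case Goldstein steps, no choice of coefficients that ensures sufficient decrease at bounded intervals improves the order $\kappa\ln(1/\varepsilon)$. In particular, the method of Shi and Shen already has the best order in $\kappa$ among all methods satisfying (3) and (8). When $m/\eta=\kappa^{o(1)}$, saving a power of $\kappa$ requires $\Omega(\ln\kappa)$ consecutive unproductive iterations. Logarithmic memory and runs of this length suffice if the coefficients may use full knowledge of $f$.

We have not optimized the powers of $m$ and $\eta$, or the exponent $0.95$. Two questions remain open here. The first is whether the order $\kappa$ is unavoidable for fixed $m$ without any sufficient decrease condition. The second is whether it is unavoidable for a particular implementation of the line search, or when the method chooses its own acceptable step.
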